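# Unavoidable Inflation of the Dominant Fisher Eigenvalue under Weight Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the dominant eigenvalue of the Fisher Information Matrix (FIM) must grow when a two-layer ReLU network is replaced by a quantized one. The replacement may have any width and may come from any procedure, including retraining. Take Gaussian inputs and outputs, generic weights in high dimension, and $q$ bits per weight. Let $\Lambda$ be the least inflation of the mean dominant eigenvalue compatible with Kullback–Leibler divergence $\delta$ from the original model. We prove that
$$
\log\Lambda\;\sim\;\alpha\tan\alpha\,\Bigl(\frac{B}{6\pi\delta}\Bigr)^{2/3}
\quad(\delta\to0),\qquad \sin^2\alpha=\tfrac12\,4^{-q},
$$
where $B$ is an explicit sum over the original neurons. The lower bound holds for every storage format, and a random codebook attains it at every bit-width. For a model with two output tokens, we also prove that the 95th percentile of the eigenvalue must grow at least like $2^{-q}\delta^{-1/3}$. We do not determine the exact growth of that percentile.

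## 1 Introduction

The largest eigenvalue of the FIM records how strongly a model's predictions can respond to a small change in its parameters. For networks with random weights, the Fisher spectrum has been computed by random matrix and mean field methods [2, 3]. For two-layer ReLU networks with arbitrary weights, low curvature bounds a weighted variation norm in which rarely active neurons are cheap [4, 5]. Alekberli and Karimov [1] proposed that weight quantization inflates the dominant eigenvalue, and modelled it as independent uniform noise. They left open the magnitude of the effect, its extension to structured quantizers, and its consequences for calibration quantiles.

Existing lower bounds for quantization concern other resources. Ordentlich and Polyanskiy [6] and Saab, Zhang and Zhang [7] bound the error of a quantized linear layer of fixed size. Approximation theory relates the error of a quantized network to its size and precision [8, 9]. Closest in spirit is the theorem of Yehudai and Shamir [10] that random features need exponential width or exponential coefficients to approximate one ReLU neuron. Their features are chosen without seeing the target, whereas a quantizer can choose directions strongly correlated with it.

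We ask for the *least* inflation among all quantized networks of a given accuracy. To our knowledge, no earlier result shows that this quantity is unbounded. We find its growth rate, including the constant in the exponent.

**Contributions.**

1. A dimension-free lower bound on the divergence of any quantized network with a given mean dominant eigenvalue. It uses no noise model and no restriction on width (Theorem 3.2).
2. A matching upper bound, obtained from a sharp estimate for the heat operator on Gaussian $L^2$ (Lemma 4.1, Theorem 4.3).
3. The resulting closed-form law at every bit-width, and its counterpart up to constants for the ordinary integer grid (Theorem 5.1, Corollary 5.2).
4. A lower bound on the 95th percentile in a finite-vocabulary model (Theorem 6.1).

Several tools have well-known antecedents. Oscillating test functions are standard in lower bounds for shallow networks [11, 12]. Logarithmic rates are classical for the backward heat equation and Gaussian deconvolution [13, 14]. Convex duality is combined with a three-lines argument in [15], and random codebooks are due to Shannon [16].

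### 1.1 Motivation and Application: Calibration of Quantized Models

The monitor of [1] divides the per-input dominant eigenvalue by its calibration mean and places a threshold at the 95th percentile. We study this mean and this percentile.

Theorem 4.3 of [1] asserts that uniform noise of step $\Delta$ cannot lower the eigenvalue by more than $O(\Delta^3)$. This fails without further hypotheses. In the one-parameter logistic model the Fisher information is $\sigma'(\theta)$, where $\sigma$ is the logistic function. Noise at $\theta=0$ lowers its mean from $1/4$ to $1/4-\Delta^2/192+O(\Delta^4)$.

Our results recover inflation from a different hypothesis, namely that the quantized model is *accurate*. Quantized directions see a blurred version of each original neuron. Undoing the blur requires large contributions that cancel in the output but add up in the Fisher information.

## 2 Preliminaries

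The input $x$ is standard Gaussian in $\mathbb R^m$, $m\ge2$. We write $Z$ for a standard Gaussian scalar and $\varphi$ for its density. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Gaussian measure $\gamma$, and $\|\cdot\|_p$ to Lebesgue measure. We use $\widehat g(\xi)=\int g(t)e^{-i\xi t}dt$. Constants $c,C>0$ may depend on quantities declared fixed, but never on $m$ or the width.

**Definition 2.1 (Network and calibration baseline).** A network with parameters $\theta=(a_0,(a_j,w_j,\beta_j)_j)$ computes
$$f_\theta(x)=a_0+\sum_j a_j(w_j\cdot x-\beta_j)_+ .$$
Until Section 6 its output law is $N(f_\theta(x),1)$. The per-input FIM is then $\nabla_\theta f_\theta\nabla_\theta f_\theta^\top$. For almost every $x$, its dominant eigenvalue is
$$
\lambda_\theta(x)=|\nabla_\theta f_\theta(x)|^2=1+\sum_j\Bigl[(w_j\cdot x-\beta_j)_+^2+a_j^2(1+|x|^2)\mathbf 1_{\{w_j\cdot x>\beta_j\}}\Bigr].\tag{1}
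$$
As in [1], the baseline is $\lambda_{\rm base}(\theta)=\mathbb E\lambda_\theta(x)$.

**Definition 2.2 (Quantization format).** A format is a set $\mathcal W=-\mathcal W$ of unit vectors. A network is $\mathcal W$-quantized if each row $w_j$ is a positive multiple of an element of $\mathcal W$. Row scales, biases and output weights are unrestricted. The format has $q$ bits if $|\mathcal W|\le2^{qm}$. Its distortion at a unit vector $u$ is
$$D_{\mathcal W}(u)=\inf_{w\in\mathcal W}\bigl(1-(w\cdot u)^2\bigr).$$

This covers scalar, blockwise and vector quantizers, with block scales counted among the bits. Symmetry costs at most one bit per row.

**Definition 2.3 (Reference model and least divergence).** Fix real numbers $A_k\ne0$ and $b_k$ for $1\le k\le K$. For unit vectors $u_k$, put
$$f_*(x)=\sum_{k=1}^K A_k(u_k\cdot x-b_k)_+,\qquad B=\sum_{k=1}^K A_k^2\varphi(b_k).$$
The mean Kullback–Leibler divergence between the two output laws is $\frac12\|f_\theta-f_*\|^2$. Let $\mathcal E_{\mathcal W}(\Lambda)$ be its infimum over $\mathcal W$-quantized networks of any width with $\lambda_{\rm base}(\theta)\le\Lambda\sqrt m$.

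The next lemma is an elementary analogue of the variation-norm bounds in [4, 5]. Put
$$S(x)=\sum_j|a_j|(w_j\cdot x-\beta_j)_+,\qquad \varpi(\beta)=\mathbb E\bigl[(1+Z^2)\mathbf 1_{\{Z>\beta\}}\bigr].$$
For $\beta\ge0$ we have $\varpi(\beta)\le C(1+\beta)\varphi(\beta)$.

**Lemma 2.4 (Eigenvalue and activation mass).**

(a) Every network satisfies $|\nabla_\theta f_\theta|^2\ge2\sqrt{1+|x|^2}\,S(x)$ and $\lambda_{\rm base}(\theta)\ge\sqrt m\,\mathbb ES$.

(b) If all $|w_j|=1$ and $\beta_j\ge0$, the neurons can be rescaled, without changing $f_\theta$, so that
$$\lambda_{\rm base}\le1+2\sqrt m\sum_j|a_j|\varpi(\beta_j).$$

*Proof.* The pointwise bound is the arithmetic–geometric mean inequality applied to (1). For each $j$, discard from $|x|^2$ the component along $w_j$. This replaces $1+|x|^2$ by a variable $Y\sim1+\chi^2_{m-1}$ independent of $w_j\cdot x$. By Hölder's inequality, $\mathbb E\sqrt Y\ge(\mathbb EY)^{3/2}(\mathbb EY^2)^{-1/2}\ge\sqrt m/2$. This proves (a).

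For (b), replace $(a,w,\beta)$ by $(a/s,sw,s\beta)$ with $s^2=\sqrt m|a|$. The neuron's mean contribution to (1) becomes
$$\sqrt m|a|\,\mathbb E(Z-\beta)_+^2+\frac{|a|}{\sqrt m}\,\mathbb E\bigl[(m+Z^2)\mathbf 1_{\{Z>\beta\}}\bigr]\le2\sqrt m|a|\varpi(\beta).\qquad\square$$

By (a) and the same rescaling, the reference network in its best scaling has baseline between $c\sqrt m$ and $C\sqrt m$. Thus $\Lambda$ is the inflation factor up to a constant, which does not affect the asymptotics of $\log\Lambda$.

**Definition 2.5 (Heat operator and inflation exponent).** For $0<D\le1$ and $\psi\in L^2(\gamma)$, let $P_D\psi(z)=\mathbb E\psi(z+\sqrt D Z)$. Define $\alpha\in(0,\pi/4]$ and $\kappa(D)$ by
$$\sin^2\alpha=D/2,\qquad \kappa(D)=\alpha\tan\alpha .$$

If $u,w$ are unit vectors with $u\cdot w=\rho$, then $\mathbb E[\psi(u\cdot x)\mid w\cdot x=z]=P_{1-\rho^2}\psi(\rho z)$. The semigroup property therefore gives
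$$\bigl|\mathbb E[\psi(u\cdot x)\mid w\cdot x]\bigr|\le\|P_D\psi\|_\infty\qquad\text{whenever }1-\rho^2\ge D.\tag{2}$$

## 3 A Lower Bound for Every Quantization Format

We need a test function that detects the kink of a ReLU and makes the right side of (2) very small. The operator $P_D$ damps a plain wave of frequency $\omega$ by $e^{-D\omega^2/2}$. We improve this exponent using a correction that is negligible in Gaussian $L^2$.

**Lemma 3.1 (Test functions with optimal damping).** Fix $D\in(0,1)$, $b\in\mathbb R$ and a real $\eta\in C_c^\infty((1,\infty))$. Put
$$\chi(v)=\int\eta(\xi)e^{i\xi v}d\xi,\qquad \zeta=\frac{1+i\cot\alpha}4,\qquad \psi^0_\omega(t)=\operatorname{Re}\bigl[e^{\zeta(t^2-b^2)}\chi(\omega(t-b))\bigr].$$
For large $\omega$ there is a real $\psi_\omega\in L^2(\gamma)$ such that
$$\|\psi_\omega-\psi_\omega^0\|=O(\omega^{-n})\ \text{ for every }n,\qquad \|P_D\psi_\omega\|_\infty\le C\omega^2e^{-\kappa(D)\omega^2}.$$

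*Proof.* For $h\in L^1\cap L^2(0,\infty)$ let
$$Uh(t)=e^{\zeta t^2}\int_0^\infty h(\xi)e^{i\xi t}d\xi .$$
Since $\operatorname{Re}\zeta=1/4$, Plancherel's theorem gives $\|Uh\|^2=\sqrt{2\pi}\|h\|_2^2$. We have $\psi^0_\omega=\operatorname{Re}(e^{-\zeta b^2}Uh^0)$, where $h^0(\xi)=\omega^{-1}\eta(\xi/\omega)e^{-i\xi b}$.

Let $\mu=1-2D\zeta=e^{-i\alpha}\cos\alpha$. A Gaussian integral gives
$$P_D\bigl[e^{\zeta t^2+i\xi t}\bigr](z)=\mu^{-1/2}\exp\frac{\zeta z^2+i\xi z-D\xi^2/2}{\mu}.$$
The number $\zeta/\mu=i/(2\sin2\alpha)$ is purely imaginary. Hence, for real $z$,
$$|P_DUh(z)|=|\mu|^{-1/2}\Bigl|\int_0^\infty h(\xi)\,e^{i\xi z/\mu-D\xi^2/(2\mu)}d\xi\Bigr|.\tag{3}$$

*Step 1: an analytic approximation of $h^0$.* Put $\ell=\frac12\tan\alpha$ and write
$$h^0(\xi)=\omega^{-1}e^{-\xi/\omega+i\ell\xi^2}G(\log(\xi/\omega)),\qquad G(s)=\eta(e^s)\exp\bigl(e^s-i\ell\omega^2e^{2s}-ib\omega e^s\bigr).$$
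The function $G$ is smooth and supported in a fixed compact subset of $(0,\infty)$. Write $G(s)=\int M(y)e^{-iys}dy$. Then
$$\|M\|_1\le C(\|G\|_2+\|G'\|_2)\le C\omega^2 .$$

Let $y_0=2\ell\omega^2=\omega^2\tan\alpha$. In the integral $M(y)=\frac1{2\pi}\int G(s)e^{iys}ds$, the phase has derivative $y-y_0e^{2s}-b\omega e^s$. For $y\le y_0$ and large $\omega$, its modulus on the support of $G$ is at least $c(\omega^2+|y|)$. All higher derivatives of the phase are $O(\omega^2)$. Repeated integration by parts gives
$$|M(y)|\le C_n(\omega^2+|y|)^{-n}\qquad(y\le y_0).$$

Consequently $G_1(s)=\int_{y_0}^\infty M(y)e^{-iys}dy$ differs from $G$ by $O(\omega^{-n})$, uniformly on $\mathbb R$. It is holomorphic in the lower half-plane and continuous up to the boundary, with
$$|G_1(s-i\vartheta)|\le C\omega^2e^{-y_0\vartheta}\qquad(\vartheta\ge0).\tag{4}$$
Define $h$ by replacing $G$ with $G_1$ in the formula for $h^0$. Then $\|h-h^0\|_2=O(\omega^{-n})$ for every $n$. Set $\psi_\omega=\operatorname{Re}(e^{-\zeta b^2}Uh)$. This proves the first assertion.

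*Step 2: rotating the contour.* We have $i\ell-D/(2\mu)=i\ell e^{2i\alpha}$. The integral in (3) is therefore
$$\frac1\omega\int_0^\infty e^{-\xi/\omega}\,G_1(\log(\xi/\omega))\,\exp\Bigl(i\ell e^{2i\alpha}\xi^2+\frac{ie^{i\alpha}\xi z}{\cos\alpha}\Bigr)d\xi .$$
At $\xi=Re^{-i\vartheta}$ with $0\le\vartheta\le\alpha$, the last factor has modulus
$$\exp\Bigl(-\ell R^2\sin\bigl(2(\alpha-\vartheta)\bigr)-\frac{Rz\sin(\alpha-\vartheta)}{\cos\alpha}\Bigr).$$
This is at most $1$ once $R\ge|z|/(\ell\cos\alpha)$. The integrand is bounded near $0$, and $e^{-\xi/\omega}$ decays throughout the sector. We may thus move the contour to the ray $\vartheta=\alpha$.

On that ray the last factor has modulus $1$. By (4), the integral is at most $C\omega^2e^{-\alpha y_0}$ in modulus, uniformly in $z$. Finally, $\alpha y_0=\kappa(D)\omega^2$. $\square$

**Theorem 3.2 (Accuracy forces inflation).** Fix $\rho_0<1$ and $D_1,\dots,D_K\in(0,1)$. Suppose that $|u_k\cdot u_l|\le\rho_0$ for $k\neq l$, and that $D_{\mathcal W}(u_k)\ge D_k$. Then, as $\Lambda\to\infty$,
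$$\mathcal E_{\mathcal W}(\Lambda)\ge\frac{1-o(1)}{6\pi}\sum_{k=1}^K A_k^2\varphi(b_k)\Bigl(\frac{\kappa(D_k)}{\log\Lambda}\Bigr)^{3/2}.$$
The $o(1)$ is uniform in $m$, the directions $u_k$ and the format.

*Proof.* Fix $\varepsilon>0$ and a nonzero $\eta$ as in Lemma 3.1. Let
$$\omega_k^2=(1+\varepsilon)\log\Lambda/\kappa(D_k).$$
These frequencies are all of order $\omega:=\sqrt{\log\Lambda}$. Let $\psi_k$ be the test function for $(D_k,b_k,\omega_k)$, and put $\Psi_k(x)=\psi_k(u_k\cdot x)$. For large $\Lambda$ we have $\|P_{D_k}\psi_k\|_\infty\le\Lambda^{-1-\varepsilon/2}$.

*The quantized network.* Let $\theta$ be admissible in the definition of $\mathcal E_{\mathcal W}(\Lambda)$. We may assume $\|f_\theta-f_*\|\le1$. Lemma 2.4 gives $\mathbb ES\le\Lambda$, and so $|a_0|\le\mathbb ES+\mathbb E|f_\theta|\le\Lambda+C$. Apply (2) to each neuron, and note that $\mathbb E\Psi_k=P_1\psi_k(0)$. We obtain
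$$|\langle f_\theta,\Psi_k\rangle|\le\|P_{D_k}\psi_k\|_\infty(|a_0|+\mathbb ES)=O(\Lambda^{-\varepsilon/2})=o(\omega^{-2}).\tag{5}$$

*The reference network.* We may replace $\psi_k$ by $\psi^0_{\omega_k}$ at a cost $O(\omega^{-n})$. Two integrations by parts give $\int_0^\infty v\chi(v)dv=-I$, where $I=\int\eta(\xi)\xi^{-2}d\xi$. Substituting $t=b_k+v/\omega_k$ and using dominated convergence gives
$$\langle(t-b_k)_+,\psi_k\rangle=-\omega_k^{-2}\bigl(\varphi(b_k)I+o(1)\bigr).\tag{6}$$

For $l\ne k$, the function $g(t)=\mathbb E[(u_l\cdot x-b_l)_+\mid u_k\cdot x=t]$ has linear growth, and each of its derivatives is bounded in terms of $\rho_0$. So $g(t)e^{\zeta t^2}\varphi(t)$ is a Schwartz function with uniformly bounded seminorms. Since $\chi(\omega_k(t-b_k))$ contains only frequencies above $\omega_k$, neuron $l$ contributes $O(\omega^{-n})$ to $\langle f_*,\Psi_k\rangle$.

*Combining the tests.* The same substitution shows that $\psi_k$ is within $o(\omega^{-1/2})$ in norm of $\operatorname{Re}\chi(\omega_k(t-b_k))$. As $\|\operatorname{Re}\chi\|_2^2=\pi\|\eta\|_2^2$, it follows that
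$$\|\Psi_k\|^2=\omega_k^{-1}\bigl(\pi\varphi(b_k)\|\eta\|_2^2+o(1)\bigr).\tag{7}$$
For $k\ne l$, the pair $(u_k\cdot x,u_l\cdot x)$ has a uniformly bounded density. The corresponding functions $\operatorname{Re}\chi(\omega_k(u_k\cdot x-b_k))$ therefore have inner product $O(\omega^{-2})$. Hence the Gram matrix of the $\Psi_k/\|\Psi_k\|$ tends to the identity. Bessel's inequality and (5)–(7) give
$$\|f_\theta-f_*\|^2\ge\Bigl(\frac{I^2}{\pi\|\eta\|_2^2}-o(1)\Bigr)\sum_kA_k^2\varphi(b_k)\,\omega_k^{-3}.$$
The supremum of $I^2/\|\eta\|_2^2$ over $\eta$ is $\int_1^\infty\xi^{-4}d\xi=1/3$. Since $\eta$ and $\varepsilon$ were arbitrary, the theorem follows. $\square$

**Remark 3.3 (Scope of the lower bound).** The theorem concerns the stored network, regardless of how it was obtained. It applies equally to rounding, error-compensating quantizers and quantization-aware training. It also applies to each coordinate of a vector-valued Gaussian output, because the dominant eigenvalue is at least that coordinate's squared gradient norm.

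## 4 Attainability of the Lower Bound

We first prove a converse to Lemma 3.1. A function damped by the factor $e^{-\kappa(D)\Omega^2}$ has almost no local frequency content below $\Omega$.

**Lemma 4.1 (Strong damping excludes low frequencies).** Fix $D,\varepsilon\in(0,1)$. Let $\Omega\ge1$, and let $\psi$ be real with $\|\psi\|\le1$ and
$$|P_D\psi(z)|\le e^{-\kappa(D)\Omega^2}(1+|z|)^3\qquad(z\in\mathbb R).$$
Then $\Psi(t)=\psi(t)e^{-t^2/(2D)}$ satisfies $|\widehat\Psi(\xi)|\le Ce^{-c\Omega^2}$ for $|\xi|\le(1-\varepsilon)\Omega$.

*Proof.* The function $F(z)=(2\pi D)^{-1/2}\int\psi(t)e^{-(t-z)^2/(2D)}dt$ is an entire extension of $P_D\psi$. By Cauchy–Schwarz,
$$|F(v+iy)|\le C\exp\Bigl(\frac{v^2}{2(2-D)}+\frac{y^2}{2D}\Bigr)=C\exp\Bigl(\frac{v^2}{4\cos^2\alpha}+\frac{y^2}{4\sin^2\alpha}\Bigr).\tag{8}$$
Put $L=2\Omega\sin\alpha$. On the strip $s\in\mathbb R$, $0\le\vartheta\le\alpha$, use the coordinates
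$$z=L\sinh(s+i\vartheta)=L\sinh s\cos\vartheta+iL\cosh s\sin\vartheta .$$
Here $\operatorname{Im}z\ge0$, so $\log|F(z)(z+i)^{-3}|$ is subharmonic. Compare it with the harmonic function
$$H(s,\vartheta)=\frac{L^2}{4}\,\frac{\cosh2s\,\sin2\vartheta}{\sin2\alpha}-\kappa(D)\Omega^2\Bigl(1-\frac\vartheta\alpha\Bigr).$$
The difference is at most $C$ on $\vartheta=0$ by hypothesis. It is also at most $C$ on $\vartheta=\alpha$, where the exponent in (8) equals $\frac14L^2\cosh2s$. Inside the strip it is bounded above by $O_\Omega(e^{2|s|})$.

The Phragmén–Lindelöf principle extends a boundary bound to a strip of width $\alpha$ whenever the growth is $O(e^{\beta|s|})$ with $\beta<\pi/\alpha$. Since $2<\pi/\alpha$, the difference is at most $C$ throughout, with $C$ independent of $\Omega$.

Take $s=0$, so that $z=iy$ with $y=L\sin\vartheta$. Then
$$F(iy)=(2\pi D)^{-1/2}e^{y^2/(2D)}\widehat\Psi(-y/D),\qquad \frac yD=\frac{\Omega\sin\vartheta}{\sin\alpha},\qquad\frac{y^2}{2D}=\Omega^2\sin^2\vartheta .$$
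Because $\Psi$ is real, we obtain
$$\Bigl|\widehat\Psi\Bigl(\pm\frac{\Omega\sin\vartheta}{\sin\alpha}\Bigr)\Bigr|\le C\Omega^3e^{-\Omega^2J(\vartheta)},\qquad J(\vartheta)=\sin^2\vartheta-\bigl(\tfrac12\sin2\vartheta+\vartheta-\alpha\bigr)\tan\alpha .$$
Now $J(\alpha)=0$, and $J'(\vartheta)=2\cos^2\vartheta\,(\tan\vartheta-\tan\alpha)<0$ for $\vartheta<\alpha$. So $J$ is bounded below by a positive constant where $\sin\vartheta\le(1-\varepsilon)\sin\alpha$. $\square$

Fix $D\in(0,1)$ and put $\rho=\sqrt{1-D}$. The Ornstein–Uhlenbeck operator $Tg(t)=P_Dg(\rho t)$ is self-adjoint on $L^2(\gamma)$. It satisfies $Th_n=\rho^nh_n$ for the orthonormal Hermite polynomials $h_n$. Let $\mathcal G_\Lambda$ be the set of finite sums
$$g(z)=a_0+\sum_ja_j(\pm z-\beta_j)_+,\qquad\beta_j\ge0,\qquad\sum_j|a_j|\varpi(\beta_j)\le\Lambda .$$

**Proposition 4.2 (Recovering one neuron).** Fix $b$ and let $r(t)=(t-b)_+$. As $\Lambda\to\infty$,
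$$\inf_{g\in\mathcal G_\Lambda}\|Tg-r\|^2\le(1+o(1))\,\frac{\varphi(b)}{3\pi}\Bigl(\frac{\kappa(D)}{\log\Lambda}\Bigr)^{3/2}.$$

*Proof.* Let $d$ be the distance from $r$ to the symmetric convex set $T\mathcal G_\Lambda$, and assume $d>0$. Projection onto its closure gives a real unit vector $\psi$ with
$$\langle\psi,r-Tg\rangle\ge d\qquad\text{for all }g\in\mathcal G_\Lambda .$$
In particular $d\le\langle\psi,r\rangle$, and it suffices to bound this inner product.

The same inequality gives $\langle\psi,1\rangle=0$ and $|\langle T\psi,(\pm z-\beta)_+\rangle|\le\|r\|\varpi(\beta)/\Lambda$ for $\beta\ge0$. If $g\in C^2$ and $g''$ has polynomial growth, Taylor's formula reads
$$g(z)=g(0)+g'(0)\bigl(z_+-(-z)_+\bigr)+\int_0^\infty\bigl[g''(\beta)(z-\beta)_++g''(-\beta)(-z-\beta)_+\bigr]d\beta .$$
Therefore
$$|\langle T\psi,g\rangle|\le\frac C\Lambda\Bigl(|g'(0)|+\mathbb E\bigl[(1+|Z|)\,|g''(Z)|\bigr]\Bigr).\tag{9}$$
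Choose $\chi_0\in C_c^\infty$ equal to $1$ near $b$, and split $r=(1-\chi_0)r+\chi_0r$.

*Step 1: the smooth part.* We have $|h_n'(0)|\le\sqrt n$ and $\|h_n''\|\le n$. So (9) gives $|\langle\psi,h_n\rangle|\le Cn\rho^{-n}/\Lambda$. This is at most $Cn\Lambda^{-1/2}$ for
$$n\le n_0:=\frac{\log\Lambda}{2\log(1/\rho)}.$$
All derivatives of $(1-\chi_0)r$ lie in $L^2(\gamma)$, so its Hermite tail beyond $n_0$ has norm $O(n_0^{-p})$ for every $p$. Hence
$$\langle\psi,(1-\chi_0)r\rangle=O((\log\Lambda)^{-p})\quad\text{for every }p.\tag{10}$$

*Step 2: absence of low frequencies.* Fix $D'\in(D,1)$ and let $v=(D'-D)/\rho^2\in(0,1)$. Apply (9) to $g(z)=\varphi_v(z-z_0)/\varphi(z)$, where $\varphi_v$ is the $N(0,v)$ density. The left side is $|P_{D'}\psi(\rho z_0)|$. The value $g'(0)$ is bounded uniformly in $z_0$, and
$$g''(z)\varphi(z)=\Bigl[\Bigl(z-\frac{z-z_0}v\Bigr)^2+1-\frac1v\Bigr]\varphi_v(z-z_0).$$
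It follows that $|P_{D'}\psi(z)|\le C(1+|z|)^3/\Lambda$ on $\mathbb R$.

Fix $\varepsilon\in(0,1)$ and put
$$\Omega^2=(1-\varepsilon)\log\Lambda/\kappa(D'),\qquad \omega=(1-\varepsilon)\Omega .$$
For large $\Lambda$, Lemma 4.1 applies with $D'$. Thus $\Psi=\psi e^{-t^2/(2D')}$ satisfies $|\widehat\Psi|\le Ce^{-c\omega^2}$ on $[-\omega,\omega]$.

*Step 3: the kink.* Put $W(t)=\varphi(t)e^{t^2/(2D')}$ and $Q=\chi_0rW$. Then $\langle\psi,\chi_0r\rangle=\int\Psi Q\,dt$. The distribution $Q''$ is a point mass of size $W(b)$ at $b$, plus a compactly supported function of bounded variation. Hence
$$\widehat Q(\xi)=-W(b)e^{-i\xi b}\xi^{-2}+O(|\xi|^{-3}).$$
Split $Q=Q_{\rm lo}+Q_{\rm hi}$ by a sharp Fourier cutoff at $|\xi|=\omega$. By Step 2 and Plancherel's theorem, $\int\Psi Q_{\rm lo}=O(e^{-c\omega^2})$.

Define $R$ by $\widehat R(\xi)=-\xi^{-2}\mathbf 1_{\{|\xi|>1\}}$, so that $\|R\|_2^2=1/(3\pi)$. Then
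$$\bigl\|Q_{\rm hi}-W(b)\,\omega^{-1}R(\omega(\cdot-b))\bigr\|_2=O(\omega^{-5/2}).$$
The function $\sqrt\varphi/W$ is bounded and continuous. Cauchy–Schwarz and dominated convergence give
$$\Bigl|\int\Psi Q_{\rm hi}\Bigr|\le\|\psi\|\,\bigl\|Q_{\rm hi}\sqrt\varphi/W\bigr\|_2=(1+o(1))\sqrt{\frac{\varphi(b)}{3\pi\omega^3}} .$$
Together with (10), this yields $d^2\le(1+o(1))\varphi(b)/(3\pi\omega^3)$. Finally let $\varepsilon\downarrow0$ and $D'\downarrow D$. $\square$

A network can implement $T$ by averaging over quantized directions whose errors are nearly orthogonal.

**Theorem 4.3 (Matching upper bound).** Fix $D\in(0,1)$ and $\rho=\sqrt{1-D}$. Consider a sequence of formats and directions with $m\to\infty$ and $u_k\cdot u_l\to0$ for $k\ne l$. Suppose that for each fixed $n$ and each $k$ there are $w_{k1},\dots,w_{kn}\in\mathcal W$ with
$$w_{kj}\cdot u_k\to\rho,\qquad w_{kj}\cdot w_{kj'}\to\rho^2\quad(j\ne j').\tag{11}$$
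The formats and directions may be random, with limits taken in probability. Then for every $\varepsilon>0$ and every sufficiently large fixed $\Lambda$, with probability tending to one,
$$\mathcal E_{\mathcal W}(\Lambda)\le(1+\varepsilon)\frac B{6\pi}\Bigl(\frac{\kappa(D)}{\log\Lambda}\Bigr)^{3/2}.$$

*Proof.* Let $\Lambda'=(\Lambda-1)/(2\sum_k|A_k|)$, so that $\log\Lambda'\sim\log\Lambda$. Choose $g_k\in\mathcal G_{\Lambda'}$ by Proposition 4.2 with $b=b_k$. Adjust its constant term so that $e_k=Tg_k-(\cdot-b_k)_+$ has mean zero. This does not increase $\|e_k\|$. Put
$$f(x)=\sum_k\frac{A_k}n\sum_{j=1}^ng_k(w_{kj}\cdot x).$$
By Lemma 2.4(b), $f$ is computed by a $\mathcal W$-quantized network with baseline at most $\Lambda\sqrt m$.

For unit vectors $v,v'$ and $g,\tilde g\in L^2(\gamma)$, we have
$$\mathbb E\,g(v\cdot x)\tilde g(v'\cdot x)=\sum_p\langle g,h_p\rangle\langle\tilde g,h_p\rangle(v\cdot v')^p ,$$
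which is continuous in $v\cdot v'$. As $m\to\infty$, the hypotheses therefore give
$$\Bigl\|\frac1n\sum_jg_k(w_{kj}\cdot x)-Tg_k(u_k\cdot x)\Bigr\|^2\to\frac{\|g_k\|^2-\|Tg_k\|^2}n$$
and
$$\Bigl\|\sum_kA_ke_k(u_k\cdot x)\Bigr\|^2\to\sum_kA_k^2\|e_k\|^2 .$$
Take $n$ large in terms of $\Lambda$ and $\varepsilon$, and apply the triangle inequality. $\square$

## 5 The Exact Inflation Law at Every Bit-Width

For a real number $q>0$, put
$$\mathcal E_q^*(\Lambda)=\frac B{6\pi}\Bigl(\frac{\kappa(4^{-q})}{\log\Lambda}\Bigr)^{3/2}.$$

**Theorem 5.1 (Optimal trade-off between divergence and inflation).** Let $u_1,\dots,u_K$ be independent and uniform on the sphere. For every $q,\varepsilon>0$ there is $\Lambda_0$ such that, for each fixed $\Lambda\ge\Lambda_0$, the following hold.

(a) For every sequence of $q$-bit formats chosen independently of the $u_k$,
$$\Pr\bigl[\mathcal E_{\mathcal W}(\Lambda)\ge(1-\varepsilon)\mathcal E_q^*(\Lambda)\bigr]\to1\qquad(m\to\infty).$$

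(b) If $\mathcal W$ consists of $\lfloor2^{qm-1}\rfloor$ independent uniform directions and their negatives, then
$$\Pr\bigl[\mathcal E_{\mathcal W}(\Lambda)\le(1+\varepsilon)\mathcal E_q^*(\Lambda)\bigr]\to1\qquad(m\to\infty).$$

*Proof.* In both parts $u_k\cdot u_l\to0$ in probability for $k\ne l$.

(a) For a fixed unit vector $w$, the variable $1-(w\cdot u_k)^2$ has law $\mathrm{Beta}(\frac{m-1}2,\frac12)$. Rescaling the beta integral shows that it is at most $D$ with probability at most $D^{(m-1)/2}$. If $D<4^{-q}$, a union bound gives $D_{\mathcal W}(u_k)\ge D$ for all $k$, with probability tending to one. Apply Theorem 3.2 with $D$ close to $4^{-q}$.

(b) Let $4^{-q}<D<1$ and $\rho=\sqrt{1-D}$. For a uniform direction $w$ and $m\ge3$, the density of $w\cdot u_k$ at $s$ is at least $\frac12(1-s^2)^{(m-3)/2}$. For large $m$, each sampled direction therefore satisfies $w\cdot u_k\in[\rho-1/m,\rho]$ with probability at least $D^{(m-3)/2}/(2m)$. The number of such directions is binomial, with mean tending to infinity.

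Take the first $n$ of them. Conditional on $u_k$ and all inner products with it, their components in $u_k^\perp$ are independent and rotation invariant. The pairwise inner products of these components tend to zero. This proves (11). Apply Theorem 4.3 with $D$ close to $4^{-q}$. $\square$

Solving $\mathcal E_q^*(\Lambda)=\delta$ gives the formula in the abstract. Ordinary scalar quantization obeys the same law up to the constant.

**Corollary 5.2 (The integer grid).** Let $q\ge1$ be an integer and $N=2^q$. Obtain the $u_k$ by normalizing vectors with independent entries uniform on $[-1,1]$. Let $\mathcal W$ consist of the normalized vectors with entries in the $N$-point uniform grid from $-1$ to $1$. Then the conclusion of Theorem 5.1(a) holds. The conclusion of (b) holds with $4^{-q}$ replaced by $2/((N-1)^2+2)$.

*Proof.* The empirical law of a row converges in Wasserstein-2 distance to the uniform law. That law has second moment $1/3$ and least $N$-level mean squared error $1/(3N^2)$. Every multiple of a grid vector has at most $N$ distinct entries. So $D_{\mathcal W}(u_k)\ge N^{-2}-o(1)$ in probability, and Theorem 3.2 applies.

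For the upper bound, take $n$ independent unbiased roundings of each unnormalized row to adjacent grid points. Their errors have mean square $\Delta^2/6$ per entry, where $\Delta=2/(N-1)$. The law of large numbers gives (11) with $\rho^2=(1+\Delta^2/2)^{-1}$. Apply Theorem 4.3. $\square$

**Remark 5.3 (Interpretation of the exponent).** For $0<D<1$,
$$\frac D2<\kappa(D)<\frac12\log\frac1{1-D}.$$
The left side is the damping exponent of a plain wave. The right side is that of the Hermite polynomial of degree $\omega^2$, which has frequency about $\omega$ near the origin. Theorem 5.1 shows that neither natural guess is correct. At one bit, the three values are approximately $0.125$, $0.137$ and $0.144$.

## 6 Inflation of Calibration Thresholds

A large mean could be caused by rare inputs. We now show that the 95th percentile must also grow.

In this section the vocabulary has two tokens, with $p_\theta(1\mid x)=\sigma(f_\theta(x))$. The dominant Fisher eigenvalue is $\sigma'(f_\theta)|\nabla_\theta f_\theta|^2$. Write its 95th percentile as $\tau(\theta)\sqrt m$. The reference logit is $f_*(x)=(u\cdot x)_+$ with $|u|=1$. By Lemma 2.4(b) and Markov's inequality, it has a full-precision realization with $\tau=O(1)$.

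**Theorem 6.1 (Accuracy forces a large threshold).** There is an absolute constant $c>0$ with the following property. If a $\mathcal W$-quantized network satisfies $\mathbb E_x\,\mathrm{KL}(p_*\|p_\theta)\le\delta$, then
$$1+\tau(\theta)\ge c\,D_{\mathcal W}(u)^{1/2}\,\delta^{-1/3}.$$

*Proof.* Write $D=D_{\mathcal W}(u)$ and $f=f_\theta$. We may assume that $D>0$ and that $\delta$ is below a small absolute constant. Pinsker's inequality gives
$$\mathbb E(\sigma(f)-\sigma(f_*))^2\le\delta/2.\tag{12}$$
Hence, outside an event of probability $0.01$, we have $|f|\le4$ and $1+|x|^2\ge cm$. By Lemma 2.4(a), $S\le M:=C(1+\tau)$ with probability at least $0.94$, for an absolute $C\ge1$.

*Step 1: a convex set of good lines.* Write $x=tu+y$ with $y\perp u$. Since $S$ is convex, so is
$$G=\{y:\ S(y+u)\le M,\ S(y-u)\le M\}.$$
If $y\notin G$, the interval $\{t:S(tu+y)\le M\}$ omits $1$ or $-1$. It then omits a half-line of Gaussian measure at least $0.15$. So $\Pr(y\notin G)\le0.06/0.15=0.4$.

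Let $\nu$ be the law of $y$ conditioned on $G$. Marginals of log-concave densities are log-concave [17]. Thus, for a unit vector $e\perp u$, the variable $Y=e\cdot y$ has under $\nu$ a log-concave density $p\le\varphi/0.6\le1$. Its distribution function $F$ is also log-concave. We claim that
$$p(v)\le2\max(1,1/\ell)\,\nu(Y\ge v-\ell)\qquad(\ell>0).\tag{13}$$
This is immediate if $\nu(Y\ge v-\ell)\ge1/2$. Otherwise $F\ge1/2$ on $[v-\ell,v]$. Since $p/F$ is nonincreasing there, $p\ge p(v)/2$ on that interval, and (13) follows.

*Step 2: few kinks lie near $t=0$.* Rescale the neurons so that $|w_j|=1$, which changes neither $f$ nor $S$. Consider a neuron with $w=\rho u+se$, where $s\ge\sqrt D$, and suppose first that $\rho>0$. Its kink on the line through $y$ lies in $[-h,h]$ exactly when $|Y-\beta/s|\le h\rho/s$.

Let $h\le1/4$, and apply (13) with $\ell=\rho/(4s)$ at each $v$ in this interval. The event $Y\ge v-\ell$ implies $w\cdot(y+u)-\beta\ge\rho/2$. Integration in $v$ and Markov's inequality give
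$$\rho\,\nu(\text{kink in }[-h,h])\le\frac{32h}{\sqrt D}\,\mathbb E_\nu\bigl(w\cdot(y+u)-\beta\bigr)_+ .$$
For $\rho<0$ the same bound holds with $|\rho|$ and $y-u$. For $\rho=0$ there is no kink.

Let $J(y)$ be the sum of $|a_j\rho_j|$ over neurons with a kink in $[-h,h]$. Summing the bounds gives $\mathbb E_\nu J\le64hM/\sqrt D$. Choose $h=\sqrt D/(512M)$. Then $J\le1/4$ on a set of $y$ with Gaussian measure at least $0.3$.

*Step 3: the reference kink is missed.* Fix such a $y$. For $|t|\le h/4$, take the second difference at $t$ with step $h/2$. For $f_*$ it equals $h/2-|t|\ge h/4$. For $f$ its modulus is at most $Jh/2\le h/8$. Hence $|f-f_*|\ge h/32$ at one of $t-h/2$, $t$, $t+h/2$.

This inequality therefore holds on a subset of $[-h,h]$ of length at least $h/2$. There $|\sigma(f)-\sigma(f_*)|\ge ch$, because $\sigma$ is increasing and $|f_*|\le1$. By (12), $\delta\ge ch^3$. Substituting the value of $h$ proves the theorem. $\square$

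**Remark 6.2 (Relation to calibrated thresholds).** For a uniform $u$ and a $q$-bit format, the proof of Theorem 5.1(a) gives $D_{\mathcal W}(u)\ge4^{-q}/2$ with probability tending to one. The bound then reads $1+\tau\ge c\,2^{-q}\delta^{-1/3}$. It measures the percentile on the full-precision scale. If one divides by the quantized model's own baseline instead, Markov's inequality caps the 95th percentile at $20$.

## 7 Limitations

First, the results concern one hidden ReLU layer and Gaussian inputs. They do not restrict a quantized replacement of greater depth.

Second, the exact law uses a Gaussian output model, whose per-input FIM has rank one. For a finite vocabulary we prove only the polynomial bound of Theorem 6.1. Whether the percentile must grow exponentially remains open.

Third, attainability takes $m\to\infty$ before $\Lambda\to\infty$. The required width is independent of $m$, but we do not bound it explicitly. The optimal codebook is not efficiently searchable, and we do not determine the exact constant for the integer grid.

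Fourth, we compute the inflation that no quantizer can avoid. A particular quantizer may inflate more, and an inaccurate one need not inflate at all. Our results therefore do not account for the factor of $244$ reported in [1], which was measured with a surrogate statistic.

## 8 Conclusion

For two-layer ReLU networks, inflation of the dominant Fisher eigenvalue is a necessary consequence of high accuracy at finite precision. At $q$ bits and divergence $\delta$, the logarithm of the least inflation is asymptotic to $\kappa(4^{-q})(B/(6\pi\delta))^{2/3}$. No choice of format, width or training procedure improves this rate, and a random codebook attains it. The corresponding laws for deeper networks and for calibration quantiles remain open.
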